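# The computational cost of an unknown adjustment set in linear non-Gaussian models

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear non-Gaussian models with hidden variables, a test on regression residuals can certify that adjusting for a given set of covariates estimates a causal effect consistently. With $p$ covariates there are $2^p$ sets to try. We determine how much of this search can be avoided. We consider well-conditioned models with sub-Gaussian disturbances, in which an admissible set exists and the test rejects every appreciably biased set by a small fixed margin. Then $O(p)$ samples suffice to estimate the effect to constant accuracy. Suppose the treatment's own disturbance has variance at least $\rho$ and a shape bounded away from Gaussian. We show that the worst-case running time is $\exp(\Theta(\min\{p,1/\rho\}))$ up to polynomial factors, where the lower bound assumes the randomized gap exponential time hypothesis. Polynomial time is achievable when $\rho=\Omega(1/\log p)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, it is unachievable when $\rho=o(1/\log p)$, even with four hidden variables and an effect known to be $\pm1$. Our fast estimator never selects a set, and for good reason: finding a set with small bias is NP-hard even when $\rho$ is constant and the effect is known.

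## 1 Introduction

An observational study of the effect of a treatment $x$ on an outcome $y$ must decide which covariates to adjust for. Omitting a confounder biases the estimate, and so can including a collider. If the causal graph is known, the decision takes polynomial time (van der Zander et al., 2019). Usually the graph is not known.

Entner, Hoyer and Spirtes (2012) showed that in linear non-Gaussian models the data can settle the matter. If two regression residuals are independent, the adjusted estimate is consistent. They proved this under either of two hypotheses: that the *disturbance* of $x$ is non-Gaussian, or that the *residual* of $x$ is non-Gaussian and the model is faithful. To find a set that passes the test they used exhaustive search and two greedy heuristics. This leaves open whether an effect that can be certified efficiently can also be found efficiently.

We answer this question, and the answer separates the two hypotheses. A substantial, light-tailed, non-Gaussian disturbance makes search unnecessary, because the effect can be computed directly. A clearly non-Gaussian residual does not help in this way. Under standard complexity assumptions, there are faithful and well-conditioned models on which exhaustive search succeeds with $O(p)$ samples, while no efficient method can find even the sign of the effect. The transition occurs when the variance of the disturbance is of order $1/\log p$. The set itself is hard to find on both sides of the transition.

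Later work on non-Gaussian models with hidden variables relies on overcomplete independent component analysis (Salehkaleybar et al., 2020; Dai et al., 2026), on restrictions of the graph (Wang and Drton, 2023), or on cumulants whose order grows with the number of confounders (Tramontano et al., 2025). Our estimator needs none of these. A parallel literature selects covariates by conditional independence tests (Entner et al., 2013; Liu et al., 2026), and our lower bound extends to that setting.

The closest hardness result we know is that of Chickering et al. (2004), which concerns learning an optimal Bayesian network. In contrast, graphs of bounded degree can be learned with polynomially many independence tests, even with hidden variables (Claassen et al., 2013). Our lower bounds concern a single identified effect. They also differ from the impossibility results of Robins et al. (2003), since a small sample from our models does contain the answer. For gaps between statistical and computational sample sizes in other problems, see Decatur et al. (2000) and Berthet and Rigollet (2013).

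## 2 Model and Method

### 2.1 A Simple Example

Let $w_0,x_0,y_0$ be uncorrelated with unit variance, and suppose we observe $w_0$ together with

$$x=w_0+x_0,\qquad y=x-4w_0+y_0. \tag{1}$$

The regression coefficient of $y$ on $x$ is $+1$ if we adjust for $w_0$ and $-1$ if we do not. Equation (1) only describes the covariances. They are compatible with $w_0$ being a confounder and the effect being $+1$, and also with $w_0$ being a collider and the effect being $-1$.

Now suppose that $x$ has a skewed hidden cause $h$. An admissible adjustment that leaves $h$ in the residual of $x$ must remove it from the residual of $y$, and third moments reveal whether it has done so. However, $h$ may also reach $y$ through many other covariates. These need not affect the estimate at all, but the test passes only when a suitable subset of them is included. The decision about $w_0$ then depends on a combinatorial problem among the other covariates. We will show that this problem can be NP-hard.

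### 2.2 Problem Definition

We use the model of Entner et al. (2012). The treatment $x$, the outcome $y$, a set $\mathcal W$ of $p\ge1$ covariates and finitely many hidden variables obey linear structural equations over a directed acyclic graph. The disturbances are independent with mean zero. The outcome has no children and is the only possible child of $x$. The causal effect $\alpha$ is the coefficient of $x$ in the equation for $y$. We observe independent samples of $\boldsymbol v=(\boldsymbol w,x,y)$.

A set $\mathcal Z\subseteq\mathcal W$ is *admissible* if it blocks all back-door paths from $x$ to $y$. For any $\mathcal Z$, let $r_x$ be the population least squares residual of $x$ on $\mathcal Z$. Let $r_y$ be that of $y$ on $\{x\}\cup\mathcal Z$, and let $a(\mathcal Z)$ be the coefficient of $x$ in the latter regression. We measure residual dependence by the non-linear correlation

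$$T(\mathcal Z)=E[r_x^2r_y].$$

Fix an integer $K\ge3$ and numbers $\rho,\varepsilon,\tau\in(0,1]$. We use the following conditions.

- **(A1)** An admissible set exists.
- **(A2)** The eigenvalues of $\operatorname{cov}(\boldsymbol v)$ lie in $[1/K,K]$. Every disturbance $e$ satisfies $E\exp(te)\le\exp(Kt^2\operatorname{var}(e)/2)$ for real $t$.
- **(A3)** The disturbance $e_x$ of $x$ has variance at least $\rho$. After standardization, one of its cumulants of orders $3,\dots,K$ has absolute value at least $1/K$.
- **(A4)** Every $\mathcal Z$ has $|Er_x^3|\ge\tau$. Every $\mathcal Z$ with $|a(\mathcal Z)-\alpha|>\varepsilon$ has $|T(\mathcal Z)|\ge\tau$.
- **(A5)** The model is linearly faithful, and no disturbance is Gaussian.

Condition (A4) says that both stages of the residual test work with a margin, so any remaining difficulty is computational. Condition (A5) serves only to strengthen the lower bounds.

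Upper bounds count arithmetic operations, including exponentials. In lower bounds, samples are presented in binary and reading a digit takes one step.

### 2.3 Estimation with and without Search

For an admissible set, the product $r_xr_y$ is a quadratic form in $\boldsymbol v$ that vanishes in the direction of every non-Gaussian disturbance. We will look for any quadratic form that nearly vanishes on such directions, without requiring it to factor. This is a least squares problem, provided the directions can be given nonnegative weights. Cumulants are unsuitable weights because they can cancel. We instead weight each disturbance by the number of complex zeros of its moment generating function in a disc.

Let $M(z)=Ee^{zx}$ for complex $z$. Where $M(z)\neq0$, let $\kappa(z)$ be the tensor of fourth derivatives of $\boldsymbol t\mapsto\log E\exp(zx+\boldsymbol t^T\boldsymbol v)$ at $\boldsymbol t=0$. Its entries are fixed polynomials in the ratios $E[q(\boldsymbol v)e^{zx}]/M(z)$, where $q$ ranges over monomials of degree at most four. Hats denote plug-in estimates from sample averages. For a fourth-order tensor $H$ and a matrix $Q$, write $H[Q]=\sum H_{ijkl}Q_{ij}Q_{kl}$.

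> **Algorithm 1 (Estimation without search)**
>
> Given samples and parameters $R,J,\lambda$.
>
> 1. For each radius $R(1+j/J)$, $0\le j\le J$, evaluate $\hat M$ at $J$ equally spaced points on the circle of that radius about the origin.
> 2. Choose the radius at which the smallest value of $|\hat M|$ is largest. Call its points $z_1,\dots,z_J$.
> 3. Set $\hat H=-\frac1{6J}\operatorname{Re}\sum_l z_l^4\,\hat\kappa(z_l)$.
> 4. Minimize $\hat H[Q]+2\lambda\|Q\|_F^2$ over real $(p+2)\times(p+2)$ matrices with $Q_{xy}+Q_{yx}=1$ and $Q_{yy}=0$.
>
> Return $\hat\alpha=-Q_{xx}$.

**Theorem 1.** *There is a constant $C$, depending only on $K$, such that each of the following holds with probability at least $0.9$, for any number of hidden variables.*

*(a) Under (A1), (A2) and (A4), exhaustive search returns a set with $|a(\mathcal Z)-\alpha|\le\varepsilon$ and an estimate within $2\varepsilon$ of $\alpha$. It uses $Cp/\min\{\varepsilon,\tau\}^2$ samples and $2^p\operatorname{poly}(p,1/\varepsilon,1/\tau)$ operations.*

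*(b) Under (A1)–(A3), Algorithm 1, with parameters chosen from $K,p,\rho,\varepsilon$, returns an estimate within $\varepsilon$ of $\alpha$. It uses at most $(p/\varepsilon)^Ce^{C/\rho}$ samples and operations.*

The proof is in Appendix A. Part (b) requires neither faithfulness nor a margin.

Algorithm 1 combines several known devices. Derivatives of the log characteristic function away from the origin are used by Goyal et al. (2014). Quadrics vanishing on source directions or on unions of hyperplanes appear in De Lathauwer et al. (2007) and Vidal et al. (2005). Summing over zeros by contour integration goes back to Delves and Lyness (1967), and the role of zeros in decompositions of probability laws is classical (Linnik and Ostrovskii, 1977).

## 3 Limits of Search

We now show that the better of these two methods is essentially optimal. Our weaker complexity assumption is $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The stronger is the randomized *gap exponential time hypothesis*, or Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017). It concerns 3-CNF formulas with $N$ variables and $O(N)$ clauses. It states that, for some $\delta>0$, no randomized algorithm running in time $O(2^{\delta N})$ distinguishes satisfiable formulas from those in which every assignment violates a fraction $\delta$ of the clauses. The constants below may depend on those of this hypothesis.

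Call a task *intractable* if both of the following hold for randomized algorithms that solve it with probability at least $2/3$ for all large $p$:

- None runs in polynomial time, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
- For some $c>0$, none runs in time $O(e^{cp})$, unless Gap-ETH fails.

**Theorem 2.** *There are constants $K,\tau,c,\rho_0>0$ with the following property. For any sequences $\rho=\rho_p\in(0,\rho_0]$ and $\varepsilon=\varepsilon_p\in(0,1]$, it is intractable to determine $\alpha$ from at most $e^{c/\rho}$ samples, over models that satisfy (A1)–(A5), have four hidden variables, and have $\alpha\in\{-1,+1\}$.*

**Theorem 3.** *There are constants $K,\tau,\rho,\varepsilon>0$ such that it is intractable to find a set with $|a(\mathcal Z)-\alpha|\le\varepsilon$, over models that satisfy (A1)–(A5) and have $\alpha=1$.*

Both proofs are in Appendix B. Theorem 2 applies to every estimator, whether or not it works by adjustment. Since an algorithm cannot read more samples than it takes steps, Theorems 1 and 2 give the following.

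**Corollary 1.** *Take $K,\tau,\rho_0$ from Theorem 2 and $\varepsilon=1/4$. Let $\rho=\rho_p\le\rho_0$ be computable in polynomial time. Consider estimating $\alpha$ to within $1/2$ under (A1)–(A5).*

*(a) $O(p)$ samples suffice, whatever the value of $\rho$.*

*(b) Polynomial time suffices if $\rho=\Omega(1/\log p)$. It does not suffice if $\rho=o(1/\log p)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*(c) Time $p^{O(1)}\exp(O(\min\{p,1/\rho\}))$ suffices. Under Gap-ETH there is a $c>0$ such that time $\exp(c\min\{p,1/\rho\})$ does not.*

For example, take $\rho=p^{-1/2}$. A linear number of samples determines the effect. Under Gap-ETH, extracting it takes time exponential in $p$ even with $e^{c\sqrt p}$ samples. With $e^{C\sqrt p}$ samples, the time becomes polynomial in the size of the data.

Theorem 3 shows that the usual plan of first selecting covariates and then estimating the effect can be exponentially wasteful. In its class of models, Algorithm 1 computes the effect in polynomial time. Yet unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time selection rule, including forward selection and backward elimination, always finds a nearly unbiased set.

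The construction also covers selection by conditional independence. Under faithfulness, Entner et al. (2013) certify a set $\mathcal Z$ through a covariate $h$ that is dependent on $y$ given $\mathcal Z$ and independent of $y$ given $\mathcal Z\cup\{x\}$.

**Corollary 2.** *For suitable constants $K,\tau$, it is intractable to determine $\alpha\in\{-1,+1\}$ in faithful linear Gaussian models satisfying (A1) and (A2). This remains true if a given covariate $h$ is promised to certify some set, and every $\mathcal Z\not\ni h$ with $|a(\mathcal Z)-\alpha|>1/4$ has $|\operatorname{cov}(h,r_y)|\ge\tau$.*

## 4 Conclusions

Testing an adjustment set, finding one, and computing the effect it would give are three different computational problems. In the models studied here, testing is easy and finding is intractable. The cost of computing the effect is governed by the amount of non-Gaussian variation that belongs to the treatment alone.

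The lower bounds are worst-case statements and rest on complexity assumptions. Their margin $\tau$ is a small constant. Most disturbances in the hard models are close to Gaussian, and faithfulness holds without a quantitative bound beyond (A4). The constants in Algorithm 1 are large, and we make no claim about its practical performance. Whether search is hard for models with randomly drawn coefficients remains open.

## Appendix A: Proof of Theorem 1

In this appendix $C$ denotes constants depending only on $K$. We use two published facts.

**Admissible sets.** If $\mathcal Z$ is admissible, then $a(\mathcal Z)=\alpha$ and $r_x,r_y$ are independent (Entner et al., 2012, Section 2.2 and Theorem 1(c)). By the Darmois–Skitovitch theorem, stated in their appendix, each non-Gaussian disturbance then has coefficient zero in at least one of the two residuals.

**Minimum modulus.** There is an absolute constant $C_0$ such that, for entire $f$ with $f(0)=1$ and any $R>0$, some $r\in[R,2R]$ satisfies

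$$\min_{|z|=r}\log|f(z)|\ge-C_0\max_{|z|=4eR}\log|f(z)|.$$

This is Levin (1980, Chapter I, Theorem 11), applied on the disc of radius $2R$ with exceptional discs of total diameter less than $R$.

Note also that (A2) gives $E\exp(\boldsymbol t^T\boldsymbol v)\le\exp(K^2\|\boldsymbol t\|^2/2)$.

*Proof of Theorem 1(a).* Let $\delta$ be small. With $Cp/\delta^2$ samples, the sample covariance has operator norm error at most $\delta$ with probability $0.95$ (Vershynin, 2018, Section 4.7). The coefficient vector of each residual is a column of the inverse of a principal submatrix of $\operatorname{cov}(\boldsymbol v)$, divided by its diagonal entry. By (A2), all these vectors are estimated to within $C\delta$. Substituting them changes each $T(\mathcal Z)$ by at most $C\delta$, by Hölder's inequality.

On $Cp/\delta^2$ fresh samples, estimate each substituted third moment by the median of $Cp$ block averages. Chebyshev's and Hoeffding's inequalities bound each error by $\delta$, except with probability $2^{-p}/20$. So all $T(\mathcal Z)$ are estimated to within $C\delta$.

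Return the set with the smallest estimated $|T|$, and its estimated coefficient. An admissible set has $T=0$, so the returned set has $|T|\le2C\delta$. Take $\delta$ to be a small multiple of $\min\{\varepsilon,\tau\}$ and apply (A4). □

Write $\boldsymbol v=\sum_j\boldsymbol m_je_j$, and let $t_j$ be the $x$-coordinate of $\boldsymbol m_j$. The column of $e_x$ is $\boldsymbol d=(\boldsymbol0,1,\alpha)$. The functions $M_j(s)=E\exp(se_j)$ are entire, and $M(z)=\prod_jM_j(t_jz)$. Put $R_0=2K^2K!$ and $R=R_0/\sqrt\rho$.

**Lemma 1.** *Assume (A1)–(A3). Suppose $r\ge R$ and $M$ has no zero on $|z|=r$. Let $H$ be $-1/6$ times the average of $z^4\kappa(z)$ over this circle. Then $H[Q]\ge(\boldsymbol d^TQ\boldsymbol d)^2$ for all real $Q$. Moreover, some $Q^*$ satisfying the constraints of Algorithm 1 has $H[Q^*]=0$ and $\|Q^*\|_F\le K^2$.*

*Proof.* By independence,

$$\kappa(z)=\sum_j\boldsymbol m_j^{\otimes4}\,(\log M_j)^{(4)}(t_jz).$$

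At a zero $z_0$ of $M_j(t_jz)$ with multiplicity $\mu$, the $j$th term has principal part $-6\mu(\boldsymbol m_j/t_j)^{\otimes4}(z-z_0)^{-4}$. The residue of $z^3(z-z_0)^{-4}$ is $1$. Hence

$$H[Q]=\sum_{j:\,t_j\ne0}N_j\,t_j^{-4}\,(\boldsymbol m_j^TQ\boldsymbol m_j)^2, \tag{2}$$

where $N_j$ counts the zeros of $M_j(t_jz)$ in $|z|<r$ with multiplicity.

We claim that $N_j\ge1$ for $e_x$. Otherwise the log moment generating function $\psi$ of the standardized $e_x$ is holomorphic on $|s|<R_0$, with $\psi(0)=0$ and $\operatorname{Re}\psi\le KR_0^2/2$. The Borel–Carathéodory coefficient inequality then bounds its $k$th cumulant by $k!KR_0^{2-k}\le1/(2K)$ for $3\le k\le K$. This contradicts (A3). The first assertion follows from (2).

For an admissible set, write $r_x=\boldsymbol b_x^T\boldsymbol v$ and $r_y=\boldsymbol b_y^T\boldsymbol v$, and put $Q^*=\boldsymbol b_x\boldsymbol b_y^T$. This matrix satisfies the constraints. If $N_j\ge1$, then $e_j$ is non-Gaussian, so $\boldsymbol m_j^TQ^*\boldsymbol m_j=0$. Thus $H[Q^*]=0$. Finally, $\|\boldsymbol b_x\|^2\le K\operatorname{var}(r_x)\le K^2$, and likewise for $\boldsymbol b_y$. □

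*Proof of Theorem 1(b).* By the sub-Gaussian bound and the minimum modulus theorem, we can choose $\Lambda=e^{C/\rho}\ge2R$ with two properties:

- On $|z|\le2R$, the functions $E[q(\boldsymbol v)e^{zx}]$, their derivatives, and $E|q(\boldsymbol v)e^{zx}|^2$ are bounded by $\Lambda$ for all monomials $q$ of degree at most four.
- On some circle with radius in $[R,2R]$, we have $|M|\ge1/\Lambda$.

Let $\delta\le1/(8\Lambda)$ and $J=\lceil13R\Lambda/\delta\rceil$. Each function $E[q(\boldsymbol v)e^{zx}]$ then varies by at most $\delta$ over one radial or angular grid step. With $10J(J+1)(p+3)^4\Lambda/\delta^2$ samples, Chebyshev's inequality and a union bound show that all the sample averages are within $\delta$ of their means at all grid points, with probability $0.9$. Assume this event.

The grid radius nearest the good circle has $\min|\hat M|\ge1/\Lambda-2\delta$. The chosen radius therefore has $|M|\ge1/\Lambda-4\delta\ge1/(2\Lambda)$ on its whole circle. On that circle, the entries of $z^4\kappa(z)$ have derivatives bounded by $\Lambda^C$, and their plug-in errors at grid points are at most $\Lambda^C\delta$. Hence each entry of $\hat H-H$ is at most $\Lambda^C\delta$ in absolute value, after enlarging $C$.

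Set $\lambda=\varepsilon^2/(3K^4)$ and choose $\delta$ so that $(p+2)^2\Lambda^C\delta\le\lambda$. Then $|\hat H[Q]-H[Q]|\le\lambda\|Q\|_F^2$ for all $Q$. The objective in step 4 is thus a positive definite quadratic form, and its constrained minimizer $Q$ is found by solving one linear system. The constraints give $\boldsymbol d^TQ\boldsymbol d=\alpha-\hat\alpha$. By Lemma 1,

$$(\hat\alpha-\alpha)^2\le H[Q]\le\hat H[Q]+2\lambda\|Q\|_F^2\le\hat H[Q^*]+2\lambda\|Q^*\|_F^2\le3\lambda K^4=\varepsilon^2.$$

All sample and operation counts are polynomial in $p$, $1/\varepsilon$ and $\Lambda$. □

## Appendix B: Proofs of Theorems 2 and 3

We encode two graphs in a distribution that can be sampled efficiently. A large independent set in the first graph yields a causal explanation with effect $+1$, and one in the second yields an explanation with effect $-1$. We then insert a non-Gaussian $e_x$ while barely changing the distribution.

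### B.1 A Choice between Two Graphs

Let $\operatorname{ind}(G)$ be the size of a largest independent set of $G$. In the *gap problem* we are given an $N$-vertex graph of maximum degree at most $D$ and an integer $k$. We must distinguish $\operatorname{ind}(G)\ge k$ from $\operatorname{ind}(G)<k-\gamma_0N$. For suitable constants $D,\gamma_0$ this is NP-hard (Papadimitriou and Yannakakis, 1991; Arora et al., 1998). The reduction from gap 3-SAT has linear size. So under Gap-ETH, for suitable $D,\gamma_0,\delta$, the problem has no randomized $O(2^{\delta N})$ algorithm.

In the *choice problem* we are given $(G_+,k_+)$ and $(G_-,k_-)$, with degrees at most $D$ and $n=n_++n_-$ vertices in total. We are promised that, for some sign $s$,

$$\operatorname{ind}(G_s)\ge k_s,\qquad\operatorname{ind}(G_{-s})<k_{-s}-\gamma n, \tag{3}$$

and we must output $s$. The next proof adapts the self-reduction of Even et al. (1984) and the tournament argument of Ko (1983).

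**Lemma 2.** *For suitable constants $D$ and $\gamma\in(0,1)$, the choice problem has no randomized polynomial-time algorithm unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under Gap-ETH it has no randomized $O(2^{\delta'n})$ algorithm, for some $\delta'>0$.*

*Proof.* We make a solver's error probability negligible by repetition, and stop any run that exceeds its time bound.

Given a satisfiable formula, fix one variable in both ways and map the two resulting formulas to gap instances. Take disjoint copies to equalize their sizes. If exactly one formula is satisfiable, (3) holds for $\gamma\le\gamma_0/2$ and the solver identifies it. If both are satisfiable, either answer will do. Repeating produces a satisfying assignment, which can be checked. This proves the first claim.

For the second, take a gap instance $(G,k)$ with $\operatorname{ind}(G)\ge k$. Split its vertices into $b=\lceil8/\delta\rceil$ nearly equal blocks. Let $\gamma\le\gamma_0/(4b)$ and $\Delta=\lceil2\gamma N\rceil$. For an independent subset $I$ of the first $j$ blocks, let $G_I$ be induced by the vertices in later blocks with no neighbor in $I$. Call $|I|+\operatorname{ind}(G_I)$ the value of $I$.

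We maintain a list of at most $N+1$ such subsets, one of which has value at least $k_j=k-j\Delta$. Initially the list contains only the empty set. To advance, extend all its members to the next block in all possible ways. Some candidate $I^*$ still has value at least $k_j$.

Run the solver on $(G_I,k_j-|I|)$ and $(G_{I'},k_j-|I'|)$ for every pair of candidates. In the resulting tournament, $I^*$ beats every candidate of value below $k_j-\Delta$. Repeatedly select a candidate that beats at least half of the others remaining, and remove it along with those it beats. At most $N+1$ candidates are selected. One of them equals or beats $I^*$, and so has value at least $k_{j+1}$. The selected candidates form the next list.

For large $N$, the final list contains an independent set of size at least $k-\gamma_0N$. This cannot happen on a negative instance. With $\delta'=\delta/8$, the total time is $\operatorname{poly}(N)2^{\delta N/2}$, contradicting Gap-ETH. □

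In both problems we may assume that each threshold lies between $1$ and the size of its graph, since the other cases are immediate. We may also assume that there are no isolated vertices. Attaching a new neighbor to each preserves $\operatorname{ind}$ and at most halves the relative gap. From now on $\gamma$ is a rational constant for which both problems remain hard.

### B.2 The Covariance Matrix

Let $A_\pm$ be the adjacency matrices, and put

$$B_\pm=\mathbf I-2A_\pm,\quad B=B_+\oplus(-B_-),\quad\beta=2D+1,\quad\eta=\frac{\gamma}{10\beta^2},\quad\theta=\frac1{10}.$$

Thus $\|B\|\le\beta$. For a matrix $S$ with $\|S\|\le\beta$ and at most $n$ rows and columns, define

$$F(S)=\frac{\theta^2\eta}{n}\,\boldsymbol1^TS(\mathbf I-\eta^2S^TS)^{-1}\boldsymbol1,$$

with value zero if $S$ is empty. Set

$$F_+=F\big(\mathbf I_{k_+}\oplus(-B_-)\big),\qquad F_-=F\big(B_+\oplus(-\mathbf I_{k_-})\big),\qquad\omega=\theta^2\eta\gamma/2.$$

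These rational numbers are computable in polynomial time.

**Lemma 3.** *For each sign $s$, if $\operatorname{ind}(G_s)\ge k_s$, then some submatrix $S$ of $B$ has $F(S)=F_s$. If $\operatorname{ind}(G_s)<k_s-\gamma n$, then every submatrix has $|F(S)-F_s|>\omega$.*

*Proof.* For the first claim, use as rows and columns an independent $k_s$-set of $G_s$ together with all vertices of $G_{-s}$.

For the second, we show that all zero-one vectors $\boldsymbol f,\boldsymbol f'$ satisfy

$$\boldsymbol1^TB_\pm\boldsymbol1\le\boldsymbol f^TB_\pm\boldsymbol f'\le\operatorname{ind}(G_\pm). \tag{4}$$

Let $I=\{i:f_i=f'_i=1\}$. The middle term is at most $|I|$ minus the number of edges within $I$, which gives the upper bound. For the lower bound, assign to each $i\notin I$ an ordered edge: $(i,j)$ if $f_i=0$, and $(j,i)$ otherwise. That ordered edge contributes to $\boldsymbol1^TA_\pm\boldsymbol1$ but not to $\boldsymbol f^TA_\pm\boldsymbol f'$, and it is assigned at most twice. This proves (4).

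Next, $\|S(\mathbf I-\eta^2S^TS)^{-1}-S\|\le2\eta^2\beta^3\le\gamma/4$, so

$$\Big|F(S)-\frac{\theta^2\eta}{n}\boldsymbol1^TS\boldsymbol1\Big|\le\omega/2. \tag{5}$$

If $\operatorname{ind}(G_+)<k_+-\gamma n$, then (4) gives $\boldsymbol1^TS\boldsymbol1<k_+-\boldsymbol1^TB_-\boldsymbol1-\gamma n$ for every submatrix of $B$. Applying (5) twice yields $F(S)<F_+-\omega$. Symmetrically, the hypothesis for $G_-$ yields $F(S)>F_-+\omega$. □

Consider variables $h,w_0,x_0,y_0$ and vectors $\boldsymbol w',\boldsymbol w''$ of length $n$. All variances are $1$, and the only other nonzero covariances are

$$\begin{aligned}
&\operatorname{cov}(\boldsymbol w',\boldsymbol w'')=\eta B,\qquad\operatorname{cov}(\boldsymbol w',h)=\operatorname{cov}(\boldsymbol w'',y_0)=\theta\boldsymbol1/\sqrt n,\\
&\operatorname{cov}(h,x_0)=\theta,\qquad\operatorname{cov}(h,w_0)=\theta-\tfrac12(F_+-F_-),\qquad\operatorname{cov}(h,y_0)=-F_+.
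\end{aligned} \tag{6}$$

By (5), $|F_\pm|\le2\theta^2\eta\beta\le0.002$. The off-diagonal part of this covariance matrix has norm at most $0.1+0.1+0.18<1/2$. The three terms come from $\eta B$, from $\operatorname{cov}(\boldsymbol w'',y_0)$, and from the row of $h$.

Define $x,y$ by (1), and let the covariates be $w_0,\boldsymbol w',\boldsymbol w''$, so that $p=2n+1$. The eigenvalues of $\operatorname{cov}(h,\boldsymbol v)$ are bounded above and below by positive absolute constants.

A set $\mathcal Z$ determines a submatrix $S_{\mathcal Z}$ of $B$. Its members in $\boldsymbol w'$ select the rows, and its members in $\boldsymbol w''$ select the columns. Let $r$ be the residual of $y_0$ on these members. The upper right block of their inverse covariance matrix is $-\eta S_{\mathcal Z}(\mathbf I-\eta^2S_{\mathcal Z}^TS_{\mathcal Z})^{-1}$. Therefore

$$\operatorname{cov}(h,r)=F(S_{\mathcal Z})-F_+. \tag{7}$$

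Since $(w_0,x_0)$ is uncorrelated with $(y_0,\boldsymbol w',\boldsymbol w'')$, the regressions are as follows.

| | $a(\mathcal Z)$ | $r_x$ | $r_y$ |
|---|---|---|---|
| $w_0\in\mathcal Z$ | $+1$ | $x_0$ | $r$ |
| $w_0\notin\mathcal Z$ | $-1$ | $w_0+x_0$ | $2x_0-2w_0+r$ |

In both cases,

$$\operatorname{cov}(h,r_x)\ge\theta,\qquad\operatorname{cov}(h,r_y)=F(S_{\mathcal Z})-F_{a(\mathcal Z)}. \tag{8}$$

### B.3 From Covariances to Causal Models

**Lemma 4.** *Let $\boldsymbol v=\boldsymbol\ell h+\boldsymbol g$, where $h$ is standardized and $\boldsymbol g$ is an independent centered Gaussian vector with covariance at least $6\sigma^2\mathbf I$. Suppose $|a(\mathcal Z)|=1$ and $\operatorname{cov}(h,r_y)=0$. Then $\boldsymbol v$ has the observed law of a model with three hidden variables, in which $\mathcal Z$ is admissible and $\alpha=a(\mathcal Z)$. All disturbances other than $h$ are Gaussian, and that of $x$ has variance $\sigma^2$.*

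*Proof.* Put $\alpha=a(\mathcal Z)$, $\boldsymbol d=(\boldsymbol0,1,\alpha)$ and $\boldsymbol d'=(\boldsymbol0,0,1)$. In distribution,

$$\boldsymbol g=\boldsymbol g^\circ+\boldsymbol d\,\zeta+\boldsymbol d'e_y,$$

with independent Gaussian terms, $\zeta,e_y\sim N(0,\sigma^2)$ and $\operatorname{cov}(\boldsymbol g^\circ)\succeq3\sigma^2\mathbf I$. Set $u_1=x-\zeta$ and $u_2=r_y-e_y$. These and the covariates are linear in $(h,\boldsymbol g^\circ)$. Since $r_y$ is uncorrelated with $h$, $\mathcal Z$ and $x$, the variable $u_2$ is uncorrelated with $h$, $\mathcal Z$ and $u_1$.

Regress each variable on its predecessors in the order

$$h,\quad\mathcal Z,\quad u_1,\quad u_2,\quad\mathcal W\setminus\mathcal Z.$$

The residuals after $h$ are uncorrelated linear functions of $\boldsymbol g^\circ$. They are therefore independent of each other and of $h$. Use them as disturbances, in the graph having all forward edges except those into $u_2$. Add the equations $x=u_1+\zeta$ and $y=\alpha x+\boldsymbol c^T\boldsymbol z+u_2+e_y$, where $\boldsymbol c$ holds the regression coefficients of $\mathcal Z$.

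A back-door path that enters $y$ from $\mathcal Z$ is blocked there. Any other enters from $u_2$, whose remaining neighbors are children in $\mathcal W\setminus\mathcal Z$. That set is closed under taking descendants and does not contain $x$. The path thus has a collider in it, with no descendant in $\mathcal Z$, and is blocked. □

Let $\xi$ equal $2$ with probability $1/5$ and $-1/2$ otherwise. It has mean $0$, variance $1$ and third moment $3/2$. The next lemma is an explicit instance of the poor stability of Cramér's decomposition theorem (see Linnik and Ostrovskii, 1977).

**Lemma 5.** *Fix $\sigma>0$. There are $c,\rho_0>0$ such that, for $0<\rho\le\rho_0$, there exist independent centered variables $e_x,u_3$ with the following properties. The variable $e_x$ is a multiple of $\xi$ with variance greater than $\rho$. The standardized $u_3$ is sub-Gaussian uniformly in $\rho$. Their sum has variance $\sigma^2$, third moment at most $e^{-3c/\rho}$ in absolute value, and total variation distance at most $e^{-3c/\rho}$ from $N(0,\sigma^2)$.*

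*Proof.* Let $\varphi$ be the $N(0,\sigma^2)$ density, let $b=\frac52\sqrt{2\rho}$, and let $U$ be the shift $(Uf)(t)=f(t-b)$. Up to a translation, adding $\sqrt{2\rho}\,\xi$ acts on densities as $\frac45(1+U/4)$. Put

$$k=(1-U/4)\varphi,\qquad L=\lfloor b^{-2}\rfloor,\qquad f=\tfrac54\sum_{i=0}^{L-1}(U/4)^{2i}k^+,$$

where $k^\pm$ are the positive and negative parts of $k$. We have $k(t)<0$ only for $t>\sigma^2\log(4)/b+b/2$. For small $b$, this gives $\|k^-\|_1\le\exp(-\sigma^2/(2b^2))$.

If $k^+$ is replaced by $k$, then $\frac45(1+U/4)f$ telescopes to $(1-(U/4)^{2L})\varphi$. Hence

$$\big\|\tfrac45(1+U/4)f-\varphi\big\|_1\le\delta_0:=16^{-L}+\tfrac43\|k^-\|_1=e^{-\Omega(1/\rho)}.$$

In particular, the nonnegative function $f$ has integral within $\delta_0$ of $1$.

After normalization, $f$ is the density of a sum of two independent variables. The first has density $k^+/\|k^+\|_1\le\frac43\varphi$. The second equals $2bi$ with probability proportional to $16^{-i}$, for $0\le i<L$. It is less than $2/b$, and it exceeds $t\in[0,2/b]$ with probability at most $16^{-t/(2b)}\le16^{-t^2/4}$. So the normalized $f$ is uniformly sub-Gaussian.

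Adding the translated two-point variable gives a law within $O(\delta_0)$ of $N(0,\sigma^2)$ in total variation. By Cauchy–Schwarz, the first three moments of the two laws differ by $O(\sqrt{\delta_0})$. Center both summands, and multiply them by a common factor $1+O(\sqrt{\delta_0})$ to make the total variance $\sigma^2$. The distance from the Gaussian and the third moment remain $O(\sqrt{\delta_0})$. The variance of the two-point summand is $(2+o(1))\rho$. □

**Perturbation.** The models built below can be made to satisfy (A5) by an arbitrarily small change. Linearly unfaithful coefficients and variances form a null set (Spirtes et al., 2000, Theorem 3.2). We move to nearby faithful values on the same graph, and rescale $y$ to restore $\alpha$. The observed law varies continuously in total variation, because it has the independent nonsingular Gaussian component $\boldsymbol g^\circ$.

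We then mix each Gaussian disturbance with a small proportion of a centered uniform law of equal variance. This preserves its sub-Gaussian bound. The observed moments up to order three change arbitrarily little. Hence so do the finitely many quantities $a(\mathcal Z)$, $T(\mathcal Z)$ and $Er_x^3$.

### B.4 The Reductions

*Proof of Theorem 2.* Given a choice instance, define a reference law $P$ by $\boldsymbol v=\boldsymbol\ell h+\boldsymbol g$. Here $h$ has the law of $\xi$, $\boldsymbol\ell=\operatorname{cov}(\boldsymbol v,h)$, and $\boldsymbol g$ is an independent Gaussian vector with covariance $\operatorname{cov}(\boldsymbol v)-\boldsymbol\ell\boldsymbol\ell^T$, all as specified by (1) and (6). This Schur complement is at least $6\sigma^2\mathbf I$ for an absolute rational constant $\sigma>0$. Constructing $P$ requires no knowledge of the answer $s$.

Under $P$, equation (8) gives

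$$Er_x^3\ge\tfrac32\theta^3,\qquad T(\mathcal Z)=\tfrac32\operatorname{cov}(h,r_x)^2\,\big(F(S_{\mathcal Z})-F_{a(\mathcal Z)}\big).$$

By (3) and Lemma 3, every set with $a(\mathcal Z)=-s$ has $|T(\mathcal Z)|\ge\frac32\theta^2\omega$. Also, some set has $a(\mathcal Z)=s$ and $\operatorname{cov}(h,r_y)=0$. Lemma 4 therefore realizes $P$ by a model that has an admissible set and effect $\alpha=s$.

Replace its treatment disturbance $\zeta$ by $u_3+e_x$ from Lemma 5, making $u_3$ a fourth hidden variable. The covariances are unchanged. The sum $u_3+e_x$ has coefficient $1$ in $r_x$ and coefficient $\alpha-a(\mathcal Z)$ in $r_y$. So $Er_x^3$ and $T(\mathcal Z)$ change by at most $2e^{-3c/\rho}$.

Take $\tau=\theta^2\omega$, with $K$ large and $\rho_0$ small, and apply the perturbation. The resulting model satisfies (A1)–(A5) and has $\alpha=s$. Its observed law is within $2e^{-3c/\rho}$ of $P$. For at most $e^{c/\rho}$ samples, the two joint laws are within $2e^{-2c/\rho_0}\le1/20$.

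Now run the supposed algorithm on samples from $P$. A run of $t$ steps reads at most $t$ digits of at most $t$ samples. The law $P$ is an explicit two-component Gaussian mixture with bounded marginal densities. These digits can therefore be generated in time $\operatorname{poly}(t,p)$, with total variation error at most $1/100$. The algorithm outputs $s$ with probability at least $2/3-1/20-1/100>0.6$. Instances of bounded size are solved directly. Since $p=2n+1$, Lemma 2 gives both lower bounds. □

*Proof of Theorem 3.* Given a gap instance $(G,k)$, use (6) with $G_+=G$, $k_+=k$ and $G_-$ empty. Omit $w_0$ and $x_0$, rename $h$ as $x$, and put $y=x+y_0$. By (7),

$$a(\mathcal Z)-1=\frac{F(S_{\mathcal Z})-F_+}{\operatorname{var}(r_x)},\qquad\operatorname{var}(r_x)\le1. \tag{9}$$

Let $\boldsymbol d=(\boldsymbol0,1,1)$, and choose an absolute constant $\sigma>0$ with $\operatorname{cov}(\boldsymbol v)\succeq6\sigma^2\mathbf I$. The reference law is that of $\sigma\xi\boldsymbol d$ plus an independent Gaussian vector with covariance $\operatorname{cov}(\boldsymbol v)-\sigma^2\boldsymbol d\boldsymbol d^T$. Under this law,

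$$Er_x^3=\tfrac32\sigma^3,\qquad T(\mathcal Z)=\tfrac32\sigma^3(1-a(\mathcal Z)).$$

Suppose $\operatorname{ind}(G)\ge k$. By Lemma 3 and (9), some set has $a(\mathcal Z)=1$. Apply Lemma 4 with $\boldsymbol\ell=0$ to the Gaussian law with this covariance, and replace $\zeta$ by $e_x=\sigma\xi$. This realizes the reference law with an admissible set and $\alpha=1$. After an arbitrarily small perturbation, (A1)–(A5) hold with

$$\rho=\sigma^2/2,\qquad\varepsilon=\omega/2,\qquad\tau=\sigma^3\varepsilon$$

and a large constant $K$.

Run the supposed algorithm on the reference law, and accept if it returns a set with $|F(S_{\mathcal Z})-F_+|\le\omega$. By (9), positive instances are accepted with probability above $0.6$. By Lemma 3, negative instances are never accepted. This solves the gap problem with $p=2n$. □

*Proof of Corollary 2.* In the proof of Theorem 2, take $h$ to be Gaussian and add it to the observed covariates. Leave $\zeta$ unchanged, and perturb only the coefficients and variances.

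In the graph of Lemma 4, the path $h\to u_1\to x\to y$ is open given $\mathcal Z$. Given $\mathcal Z\cup\{x\}$, every path from $h$ to $y$ is blocked, either at its last intermediate vertex or at a collider as in that lemma. By faithfulness, $h$ certifies $\mathcal Z$. Equation (8) and Lemma 3 give the margin with $\tau=\omega/2$. The perturbation can be arbitrarily small, so the same reduction applies with no restriction on the number of samples. □
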